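\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\problem}[1]{\begin{center}\fbox{\parbox{0.9\textwidth}{\small #1}}\end{center}}

\title{Group Equality in Submodular Maximization:\\ A Tight Ratio of $1/4$ and an Asymptotically Optimal Adaptive Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the maximization of a non-negative, possibly non-monotone, submodular function under group equality. The items are partitioned into groups, and the numbers of items taken from any two groups may differ by at most $\alpha$. Tang and Yuan introduced this problem and obtained the ratios $0.045$ in the non-adaptive setting and $1/24$ in the adaptive setting. We give a $(1/4-\varepsilon)$-approximation algorithm for all non-adaptive instances, and we prove that a ratio of $1/4+\varepsilon$ needs exponentially many value queries, even with two groups. In the adaptive setting we obtain the ratio $\max\{1/8,\,1/4-1/\sqrt{k_{\min}+\alpha}\}$ against the best adaptive policy, where $k_{\min}$ is the size of the smallest group. This is optimal as $k_{\min}$ grows. All our solutions satisfy group equality with probability one. The tight non-adaptive ratio extends to the problem with a global cardinality constraint.
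\end{abstract}

\section{Introduction}
Many selection tasks, such as summarizing a data set or seeding a social network, have objectives with diminishing returns. When the items belong to different demographic groups, a set of high utility may leave some groups almost unrepresented. \citet{ty} proposed to prevent this through \emph{group equality}. Given a partition $V_1,\dots,V_m$ of the ground set $V$ and an integer $\alpha\ge 0$, a set $S$ is feasible if $|S\cap V_i|-|S\cap V_j|\le\alpha$ for all $i$ and $j$. They studied this constraint both for ordinary submodular functions and in the adaptive model of \citet{gk}, where selecting an item reveals its random state and cannot be undone.

The difficulty comes from non-monotone objectives. Taking valuable items from one group can force us to take harmful items from another. Tang and Yuan first build a solution that ignores this obligation and then repair it, which costs a factor of two on top of their other losses. Their main theorems give the ratios $0.045$ (non-adaptive) and $1/24$ (adaptive). We instead keep the groups balanced, or nearly so, while the solution grows. This leads to the best possible constant.

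\subsection{Our Contributions}
Let $k_{\min}=\min_i|V_i|$ and $\kappa=k_{\min}+\alpha$. Table~\ref{tab} compares our results with the earlier ones.
\begin{itemize}
\item We first give a $(1/4-\varepsilon)$-approximation algorithm for the non-adaptive problem, for all group sizes and all $\alpha$ (Theorem~\ref{thm:na}). We show that $1/4$ is optimal in the value oracle model for every fixed $\alpha$ (Theorem~\ref{thm:hard}). In particular, group equality is strictly harder than a matroid constraint.
\item We then give an adaptive policy with ratio $1/4-1/\sqrt{\kappa}$ (Theorem~\ref{thm:large}). The hardness result covers policies as well, so the constant $1/4$ cannot be raised. We assume only adaptive submodularity: states may be correlated, and pointwise submodularity is not needed.
\item For small $\kappa$ we give a second policy, whose ratio is at least $1/8$ on every instance (Theorem~\ref{thm:small}). This triples the earlier worst-case guarantee. We do not know whether an adaptive policy can reach $1/4-\varepsilon$ for every $\kappa$.
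\item Finally, we keep the non-adaptive ratio $1/4-\varepsilon$ under an additional global cardinality constraint (Theorem~\ref{thm:card}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Setting & Region & \citet{ty} & This paper & Section\\
\hline
non-adaptive & $k_{\min}>1$ & $0.045$; $(1/e-o(1))/8$ & $1/4-\varepsilon$ & \ref{sec:na}\\
 & $k_{\min}=1$ & $(1/e-o(1))/2$ & $1/4-\varepsilon$ & \ref{sec:na}\\
\hline
adaptive & $k_{\min}>1$ & $1/24$ & $\max\{1/8,1/4-1/\sqrt\kappa\}$ & \ref{sec:ad}\\
 & $k_{\min}=1$, $\alpha\ge1$ & $1/10$ & $\max\{1/8,1/4-1/\sqrt\kappa\}$ & \ref{sec:ad}\\
 & $k_{\min}=1$, $\alpha=0$ & $1/12$ & $1/7$ & \ref{sec:small}\\
\hline
global cardinality & all & $(1/e-o(1))/8$ & $1/4-\varepsilon$ & \ref{sec:card}\\
\hline
hardness & & NP-hard (exact) & $1/4+\varepsilon$ & \ref{sec:hard}\\
\hline
\end{tabular}
\caption{Earlier and new approximation ratios. Our algorithms also cover $k_{\min}=0$. The constraint is then a partition matroid, for which better non-adaptive ratios are known, and the adaptive ratio $1/6$ of \citet{tang22} remains preferable for small $\alpha$.}
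\label{tab}
\end{table}

\subsection{Additional Related Works}
We know of no later work that improves the guarantees for group equality directly. The second non-adaptive algorithm of \citet{ty} loses a factor of $8$ against any algorithm for a matroid constraint. The matroid ratio has since risen from $1/e$ to $0.401$ \citep{bf}, to $4/9$ \citep{al}, and finally to its optimal value, which lies between $0.464$ and $0.471$ \citep{cglsz}. Even with the optimal subroutine, that guarantee stays below $0.059$.

Fairness with \emph{fixed} lower and upper bounds for each group was studied by \citet{eh20}, \citet{yt} and \citet{eh24}. The last paper gives the ratio $0.401(1-r)$, where $r$ is the least $\ell_\infty$-norm of a point in the feasible polytope or in its reflection $x\mapsto\one-x$. Group equality is a union of such constraints, but the one containing the optimum may have $r$ close to $1$.

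The constant $1/4$ is known from continuous optimization. \citet{du} obtained it for DR-submodular maximization over a convex set containing the origin, and \citet{mf} proved it optimal there. We take the idea of stopping halfway from Du's algorithm. These results do not by themselves settle our problem, because the fractional relaxation of group equality cannot be rounded in general. For example, take $\alpha=0$, two groups of one item each, and the cut function of an edge between them. Both feasible sets have value $0$, while the point $(1/2,1/2)$ has value $1/2$. Our hard instance adapts the directed cut instance of \citet{von}, which \citet{mf} also use.

We build on several further techniques. Our non-adaptive algorithm is a variant of measured continuous greedy \citep{fns} followed by pipage rounding \citep{as,ccpv}. Drawing one of the best $q$ items at random, using dummy items, and comparing with an optimum completed by uniformly spread items all go back to \citet{bfns}. \citet{gkk} and \citet{tang21} carried random greedy over to the adaptive setting. Visiting the groups in repeated rounds, with a square-root error term, appears for non-adaptive partition matroids in \citet{ccc}. Completing a solution with random items is used by \citet{eh20} and \citet{ty}.

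\section{Preliminaries and Problem Statement}
We write $[m]=\{1,\dots,m\}$, $n=|V|$ and $k_i=|V_i|$, and we assume $\alpha\le n$. For a real number $a$, let $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. For a vector $x$, let $x(A)=\sum_{e\in A}x_e$.

\subsection{Non-adaptive setting}
We have a value oracle for a submodular function $f:2^V\to\mathbb{R}_{\ge0}$. We denote by $OPT$ an optimal solution of the following problem.
\problem{\textbf{P.0} $\max f(S)$ \textbf{subject to:} $|S\cap V_i|-|S\cap V_j|\le\alpha$ for all $i,j\in[m]$.}
The multilinear extension of $f$ is $F(x)=\E[f(R_x)]$, where $R_x$ contains each item $e$ independently with probability $x_e$.

\begin{lemma}[{\citealp[Lemma 2.2]{bfns}}]\label{lem:sample}
Let $g$ be a non-negative submodular function. If a random set $R$ contains each item with probability at most $\rho$, not necessarily independently, then $\E[g(R)]\ge(1-\rho)g(\emptyset)$.
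\end{lemma}

\subsection{Adaptive setting}
Each item has a state in a finite set $O$, and the realization $\Phi\in O^V$ follows a known prior. The utility of a set $S$ is $f(S,\Phi)\ge0$. A partial realization $\psi$ assigns states to the items of a set $\dom(\psi)$, and $\Phi\succeq\psi$ means that $\Phi$ agrees with it. We consider only partial realizations of positive probability. Let
\[
\Delta(e\mid\psi)=\E\big[f(\dom(\psi)\cup\{e\},\Phi)-f(\dom(\psi),\Phi)\mid\Phi\succeq\psi\big].
\]
We assume oracle access to $\Delta$, and we assume that $f$ has the following property.

\begin{definition}[\citealp{gk}]
The function $f$ is adaptive submodular if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

A policy $\pi$ selects items one at a time. It sees the states of the selected items and may use private randomness that is independent of $\Phi$. Let $V(\pi,\Phi)$ be the set it selects, and let $f_{avg}(\pi)=\E[f(V(\pi,\Phi),\Phi)]$.
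\problem{\textbf{P.1} $\max f_{avg}(\pi)$ \textbf{subject to:} $V(\pi,\Phi)$ satisfies group equality with probability one.}
Fixing the private randomness of an optimal policy shows that there is a deterministic optimal policy $\pi^*$. We write $S^*=V(\pi^*,\Phi)$.

\begin{lemma}[{\citealp[Lemma 2]{ty}}]\label{lem:g}
For every $\psi$, the function $g_\psi(R)=\E[f(\dom(\psi)\cup R,\Phi)\mid\Phi\succeq\psi]$ is submodular on $V\setminus\dom(\psi)$.
\end{lemma}

\subsection{Reduction to $\alpha=0$}
A \emph{dummy} is an item that has a single state and is ignored by $f$.

\begin{lemma}\label{lem:dummy}
Add $\alpha$ dummies to every group of an instance of \textbf{P.0} or \textbf{P.1}, and then replace $\alpha$ by $0$. This preserves (adaptive) submodularity and the optimal value. Dropping the dummies from a feasible solution of the new instance gives a feasible solution of the old one with the same value.
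\end{lemma}

When designing and analyzing the algorithms of Sections~\ref{sec:na} and~\ref{sec:ad}, we therefore assume that $\alpha=0$ and that the smallest group has size $\kappa$. The quantities $n$ and $k_i$ then count dummies too. A feasible set has the same number $z\le\kappa$ of items in every group, and we call $z$ its \emph{level}. If $\kappa=0$, only the empty set is feasible, so we assume $\kappa\ge1$.

\section{Non-adaptive Submodular Maximization with Group Equality}\label{sec:na}
We guess the level $z$ of $OPT$ and grow a fractional solution at the same speed in all groups. We would like to stop at level $z/2$, but rounding needs an integral level. We therefore run to level $\lceil z/2\rceil$ and raise the speed limit of each item in proportion. The extra gain turns out to pay for the extra loss.

\subsection{Algorithm Design}
Let $M=\lceil13n^3/\varepsilon\rceil$, where $\varepsilon\in(0,1)$. For a guess $z\in[\kappa]$, define
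\[
\ell=\lceil z/2\rceil,\qquad \beta=\frac{2\ell}{z}\in[1,2],\qquad \lambda=\frac{\beta}{2M},\qquad p_j=\frac{\beta}{2M-j}\quad(0\le j<M).
\]
Note that $\lambda z=\ell/M$ and $\lambda\le p_j\le2/M$. Call a group \emph{short} if $k_i<2\ell$. A short group has exactly $z$ items, so it is contained in every feasible set of level $z$. For each guess, the algorithm has three phases.
\begin{enumerate}
\item Set $x^0_e=1-(1-\beta/2)(1-\lambda)^{-M}$ for items of short groups, and $x^0_e=0$ for all other items. These values lie in $[0,1]$, because $(1-\lambda)^M\ge1-M\lambda=1-\beta/2$.
\item For $j=0,\dots,M-1$, let $Q_j$ be the set of vectors $w\in[0,p_j]^V$ such that $w_e=\lambda$ on short groups and
\[
\sum_{e\in V_i}w_e(1-x^j_e)=\lambda z\qquad\text{for every other group }V_i.
\]
For each item $e$, estimate $D_e=\E[f(R_{x^j}\cup\{e\})-f(R_{x^j})]$ by the average $\tilde D_e$ of $M^2$ independent samples. Find $w\in Q_j$ maximizing $\sum_ew_e\tilde D_e$, and set $x^{j+1}_e=x^j_e+w_e(1-x^j_e)$.
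\item Round $x^M$ by \emph{pipage steps}. While some group has two fractional coordinates $e$ and $e'$, consider the maximal segment of $[0,1]^V$ through the current point in direction $\one_e-\one_{e'}$. Move to a random endpoint of this segment, chosen so that the expected move is zero.
\end{enumerate}
The output $A^{\mathsf{final}}$ is the best among the empty set and the sets obtained from the $\kappa$ guesses.

\subsection{Performance Analysis}
The first lemma says that $Q_j$ always contains a scaled copy of the optimum plus a small correction. It also gives feasibility.

\begin{lemma}\label{lem:comp}
For every guess $z$, every feasible set $A$ of level $z$ and every step $j$, the set $Q_j$ contains a vector $\lambda\one_A+u$ with $u\in[0,p_j-\lambda]^V$. Moreover, the third phase returns a feasible set of level $\ell$ whose expected value, given $x^M$, is at least $F(x^M)$.
\end{lemma}

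The correction $u$ may put weight on harmful items. However, all negative marginals together amount to at most the current value, so the damage is limited. Let $h_j=\prod_{t=0}^{j-1}(1-p_t)$.

\begin{lemma}\label{lem:step}
If $z$ is the level of $OPT$, then for $0\le j<M$,
\[
\E[F(x^{j+1})]\ge(1-p_j)\E[F(x^j)]+\Big(\lambda h_j-\frac{12n^3}{M^2}\Big)f(OPT).
\]
\end{lemma}

For large $M$, this recurrence gives the ratio $\beta2^{-\beta}/2$. That expression equals $1/4$ at $\beta=1$ and at $\beta=2$, and it is larger in between. This leads to the main theorem of the section.

\begin{theorem}\label{thm:na}
On every instance of \textbf{P.0}, the algorithm runs in time polynomial in $n$, $m$ and $1/\varepsilon$, always returns a feasible set, and satisfies $\E[f(A^{\mathsf{final}})]\ge(1/4-\varepsilon)f(OPT)$.
\end{theorem}

\subsection{A Matching Hardness Result}\label{sec:hard}
The ratio of Theorem~\ref{thm:na} cannot be improved, and large groups do not help.

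\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$ and integers $\alpha,K\ge0$. Any randomized algorithm that achieves the ratio $1/4+\varepsilon$ on all instances of \textbf{P.0} with this $\alpha$, two groups and $k_{\min}\ge K$ needs exponentially many value queries. The same holds for \textbf{P.1} and queries to $\Delta$.
\end{theorem}

\section{Adaptive Submodular Maximization with Group Equality}\label{sec:ad}
A policy cannot try several guesses, since its selections are permanent. In addition, the level of $S^*$ depends on $\Phi$, so no single guess need be correct. Our policy $\pi^f$ uses a stopping rule that competes with all levels at once. It is built from the following operations.

\begin{definition}\label{def:round}
Let $q\ge2$. A \emph{draw} chooses, based on the history, a \emph{block} of $q$ unselected items, selects one of them uniformly at random, and observes its state. A \emph{$q$-round} is a sequence of consecutive draws with pairwise disjoint blocks. The decision to end the round may depend on the history.
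\end{definition}

\subsection{Design of $\pi^f$}
Assume $\kappa\ge4$, and let $T=\lfloor\sqrt\kappa/2\rfloor$ and $d=\lfloor\kappa/(2T)\rfloor$. The policy has two phases.
\begin{enumerate}
\item For $t=0,\dots,T-1$, run a $q$-round with $q=2T-t$. The round consists of $d$ \emph{layers}, unless it is ended early in step (b). At the start of a layer, all groups are unserved and the \emph{balance} is $0$. While an unserved group exists, do the following.
\begin{enumerate}
\item Call an item \emph{eligible} if it is unselected and has not been in a block during this round. The candidate block of an unserved group consists of its $q$ eligible items with the largest current marginals $\Delta(e\mid\psi)$. Let $B$ be a candidate block with the largest sum of marginals, and let $y$ be that sum.
\item If the balance plus $y$ is negative, end the round.
\item Otherwise, draw from $B$, add $y$ to the balance, and mark the group of $B$ as served.
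\end{enumerate}
\item Let $L$ be the largest number of items selected from any group. In each group, select a uniformly random set of unselected items that brings its count up to $L$.
\end{enumerate}
Marginals change only when a real item is selected, so $\pi^f$ evaluates $\Delta$ at most $O(n^2)$ times.

\subsection{Performance Analysis}
We begin with feasibility and the cost of the second phase.

\begin{lemma}\label{lem:feas}
The policy $\pi^f$ is well defined and feasible. Its second phase retains at least a $1-2T/\kappa$ fraction of the expected utility.
\end{lemma}

Next consider any $q$-round of any policy. Let $S$ and $S'$ be the sets selected by the start and by the end of the round, and let $C$ be the union of its blocks. Every item $e\notin S$ receives a \emph{score} $\delta(e)=\Delta(e\mid\psi_e)$ and a \emph{weight} $\omega(e)$:
\begin{itemize}
\item if $e\in C$, then $\psi_e$ is the observation just before the draw from the block of $e$, and $\omega(e)=1-1/q$;
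\item if $e\notin C$, then $\psi_e$ is the observation at the end of the round, and $\omega(e)=1$.
\end{itemize}
Let $G=\E[f(S,\Phi)]$ and $H=\E[f(S\cup S^*,\Phi)]$. Define $G'$ and $H'$ in the same way from $S'$.

\begin{lemma}\label{lem:round}
Every $q$-round satisfies
\begin{align}
G'-G&=\frac1q\,\E\Big[\sum_{e\in C}\delta(e)\Big],\label{eq:gain}\\
H'-G'&\le\E\Big[\sum_{e\in S^*\setminus S}\omega(e)\delta(e)\Big],\label{eq:opt}\\
\E\Big[\sum_{e\notin S}\omega(e)\delta(e)^-\Big]&\le G',\label{eq:neg}\\
H'&\ge(1-1/q)H.\label{eq:decay}
\end{align}
\end{lemma}

The next lemma explains the stopping rule. It holds on every run, so its parameter $j$ may depend on $\Phi$.

\begin{lemma}\label{lem:layer}
Fix any run of a $q$-round of $\pi^f$ and any $j\in\{0,\dots,d\}$. If $v\in[0,1/q]^{V\setminus S}$ satisfies $v(V_i\setminus S)=j$ for all $i\in[m]$, then
\[
\frac1q\sum_{e\in C}\delta(e)\ge\sum_{e\notin S}v_e\delta(e).
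\]
\end{lemma}

As in Lemma~\ref{lem:comp}, we take $v$ to be a scaled copy of $S^*$ plus a small correction. Let $G_t$ and $H_t$ be the values of $G$ and $H$ after $t$ rounds.

\begin{lemma}\label{lem:rec}
Let $\mu=1/(2T)-1/\kappa$. For $0\le t<T$ and $q=2T-t$,
\[
\frac{q}{q-1}\,G_{t+1}\ge G_t+\mu H_{t+1}.
\]
\end{lemma}

Solving this recurrence gives the main theorem of the section.

\begin{theorem}\label{thm:large}
If $\kappa=k_{\min}+\alpha\ge4$, then $f_{avg}(\pi^f)\ge\big(\frac14-\frac1{\sqrt\kappa}\big)f_{avg}(\pi^*)$.
\end{theorem}

\paragraph{Remark 1:} The ratio is at least $1/5$ once $\kappa\ge400$. For comparison, the average values of $k_{\min}$ reported in the experiments of \citet{ty} range from $409$ to $2672$.

\subsection{Solving the Case when $\kappa$ is Small}\label{sec:small}
For small $\kappa$ we use a simpler policy $\pi^s$.
\begin{itemize}
\item If $\kappa\ge2$, then for $t=0,\dots,\lfloor\kappa/2\rfloor-1$ it runs a $q$-round with $q=\kappa-t$. The round visits the groups in non-decreasing order of size. In each group it draws once from the $q$ unselected items with the largest current marginals.
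\item If $\kappa=1$, then with probability $1/7$ it selects nothing. Otherwise it selects the item of every group of size one, and then runs one such round with $q=2$ on the remaining groups.
\end{itemize}
Each visited group has at least $q$ unselected items, and all groups end with the same count. Hence $\pi^s$ is feasible. For a group $V_i$ with block $B$ in a given round, define
\[
\gamma_i=\frac1q\sum_{e\in B}\delta(e),\qquad
X_i=\sum_{e\in(S^*\cap V_i)\setminus S}\omega(e)\delta(e),\qquad
N_i=\sum_{e\in V_i\setminus S}\omega(e)\delta(e)^-.
\]

\begin{lemma}\label{lem:group}
Let $a_i=\min\{\kappa,|V_i\setminus S|-1\}$. On every run of a round of $\pi^s$, each visited group satisfies
\[
X_i\le a_i\gamma_i+N_i\qquad\text{and}\qquad X_i\le\kappa\gamma_i+\frac{\kappa}{q-1}N_i.
\]
\end{lemma}

We use the first bound when $\kappa\le3$, where the order of the groups matters, and the second when $\kappa\ge4$.

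\begin{theorem}\label{thm:small}
If $\kappa\ge2$, then $f_{avg}(\pi^s)\ge f_{avg}(\pi^*)/8$. If $\kappa=1$, then $f_{avg}(\pi^s)\ge f_{avg}(\pi^*)/7$.
\end{theorem}

Running $\pi^s$ when $\kappa\le64$ and $\pi^f$ otherwise gives the ratio $\max\{1/8,1/4-1/\sqrt\kappa\}$ for \textbf{P.1}.

\section{Extension: Adding a Global Cardinality Constraint}\label{sec:card}
We return to the non-adaptive setting and add an integer budget $c\ge1$.
\problem{\textbf{P.2} $\max f(S)$ \textbf{subject to:} $|S\cap V_i|-|S\cap V_j|\le\alpha$ for all $i,j\in[m]$, and $|S|\le c$.}
Here we work with the original instance, without dummies. If $\alpha=0$, we run the algorithm of Section~\ref{sec:na} with the guesses $1\le z\le\min\{k_{\min},c/m\}$.

If $\alpha\ge1$, there is enough slack to round fractional group counts, and our algorithm is close to that of \citet{du}. For each guess $z\in\{0,\dots,k_{\min}\}$ of $\min_i|OPT\cap V_i|$, we run the second phase with $\beta=1$ and $x^0=0$. We replace $Q_j$ by the set of $w\in[0,p_j]^V$ such that
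\begin{equation}\label{eq:window}
\lambda z\le\sum_{e\in V_i}w_e(1-x^j_e)\le\lambda(z+\alpha)\quad\text{for all }i\in[m],\qquad\sum_{e\in V}w_e(1-x^j_e)\le\lambda c.
\end{equation}
A guess is discarded if this set is ever empty. To round $x^M$, we first apply pipage steps within groups for as long as possible, and then across groups. If one fractional coordinate $x_e$ remains, we set it to $1$ with probability $x_e$ and to $0$ otherwise. We return the best set found.

\begin{theorem}\label{thm:card}
This algorithm always returns a feasible solution of \textbf{P.2}, and its expected value is at least $1/4-\varepsilon$ times the optimum.
\end{theorem}

Since \textbf{P.0} is the special case $c=n$, this ratio is tight by Theorem~\ref{thm:hard}.

\clearpage
\appendix
\begin{center}\large Supplement\end{center}
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:dummy}}
\begin{proof}
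Dummies have marginal zero and do not affect other marginals, so (adaptive) submodularity is preserved.

Let $S$ be feasible in the old instance, and let $z=\max_i|S\cap V_i|$. Adding $z-|S\cap V_i|\le\alpha$ dummies in each group gives a set with $z$ items per group and the same value. A policy can do this after its last selection.

Conversely, a set with $z$ items in each enlarged group has between $z-\alpha$ and $z$ real items in each group. A policy for the new instance is run on the old one by simulating its selections of dummies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}
\begin{proof}
We use induction on $j$, so we may assume that the earlier steps were well defined. Short groups are contained in $A$, and we take $u=0$ on them.

For any other group $V_i$, the earlier steps give $y:=x^j(V_i)=j\ell/M$. We take $u$ equal to a constant $u_i$ on $V_i$, and we need
\[
\lambda\sum_{e\in A\cap V_i}(1-x^j_e)+u_i(k_i-y)=\lambda z.
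\]
At $u_i=0$, the left side is at most $\lambda z$. At $u_i=p_j-\lambda$, using $k_i\ge2\ell$, it is at least
\[
\lambda(z-y)+(p_j-\lambda)(2\ell-y)=\lambda z+p_j(2\ell-y)-2\ell\lambda=\lambda z,
\]
because $p_j(2\ell-y)=\beta\ell/M=2\ell\lambda$. By continuity, a suitable $u_i\in[0,p_j-\lambda]$ exists. All coordinates of $\lambda\one_A+u$ lie in $[0,p_j]$, so this vector belongs to $Q_j$.

At the end, $x^M(V_i)=\ell$ for every group that is not short. On a short group we have $1-x^M_e=(1-\lambda)^M(1-x^0_e)=1-\beta/2$, so again $x^M(V_i)=z\beta/2=\ell$.

A pipage step preserves the group sums and reduces the number of fractional coordinates. A group with an integral sum cannot have exactly one fractional coordinate. Hence the third phase ends with a set of level $\ell$. Finally, $F$ is multilinear with non-positive mixed second derivatives, so it is convex in the direction $\one_e-\one_{e'}$. By Jensen's inequality, no step decreases its expectation.
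\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
We first bound the values of $f$ that the algorithm can meet. Let $Z$ be the union of the groups of size one, and let $\Lambda=2nf(OPT)$. Given an item $e$, complete it to a set of level one by taking a uniformly random item from every other group. This set contains $Z\cup\{e\}$, and it contains any other item with probability at most $1/2$. Lemma~\ref{lem:sample} gives $f(Z\cup\{e\})\le2f(OPT)$. A non-negative submodular function is subadditive, so
\[
f(S)\le\sum_{e\in S}f(Z\cup\{e\})\le\Lambda\qquad\text{for every non-empty }S\supseteq Z.
\]
Also $f(\emptyset)\le f(OPT)\le\Lambda$. If $Z\ne\emptyset$, then $z=1$ and $\beta=2$, so all iterates equal $1$ on $Z$. Thus only values in $[0,\Lambda]$ occur below.

Condition on $x=x^j$. For every set $A$, submodularity gives
\begin{equation}\label{eq:D}
\sum_{e\in A}D_e\ge\E[f(R_x\cup A)]-F(x).
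\end{equation}
Taking $A=\{e:D_e<0\}$ and using $f\ge0$ yields $\sum_eD_e^-\le F(x)$.

An item $e\notin OPT$ is not in a short group, so $x^0_e=0$ and $x_e\le1-h_j$. Lemma~\ref{lem:sample}, applied to $R\mapsto f(OPT\cup R)$ on $V\setminus OPT$, gives $\E[f(R_x\cup OPT)]\ge h_jf(OPT)$. Let $w^*=\lambda\one_{OPT}+u\in Q_j$ be the vector from Lemma~\ref{lem:comp}. By \eqref{eq:D},
\begin{equation}\label{eq:wstar}
\sum_ew^*_eD_e\ge\lambda\big(h_jf(OPT)-F(x)\big)-(p_j-\lambda)F(x)=\lambda h_jf(OPT)-p_jF(x).
\end{equation}

It remains to bound two errors. Each sample lies in $[-\Lambda,\Lambda]$, so $\E|\tilde D_e-D_e|\le\Lambda/M$. The chosen vector $w$ is at least as good as $w^*$ for $\tilde D$, and $|w_e-w^*_e|\le2/M$. Therefore
\[
\E\Big[\sum_ew_eD_e\Big]\ge\sum_ew^*_eD_e-\frac{2n\Lambda}{M^2}.
\]
Next, $D_e=(1-x_e)\partial_eF(x)$ and $\|x^{j+1}-x\|_1\le2n/M$. The coordinates in $Z$ do not move, and the second derivatives in the other coordinates have absolute value at most $2\Lambda$. Taylor's theorem gives
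\[
F(x^{j+1})\ge F(x)+\sum_ew_eD_e-\frac{4n^2\Lambda}{M^2}.
\]
The two errors total at most $6n^2\Lambda/M^2=12n^3f(OPT)/M^2$. Combining this with \eqref{eq:wstar} and averaging over $x^j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:na}}
\begin{proof}
Feasibility follows from Lemmas~\ref{lem:dummy} and~\ref{lem:comp}. There are $\kappa M$ steps in total. Each uses $O(nM^2)$ queries and solves one fractional knapsack problem per group, so the running time is polynomial.

If $OPT=\emptyset$, the output is optimal. Otherwise, consider the correct guess. Since $(1-p_j)h_j=h_{j+1}\le h_j$ and $F(x^0)\ge0$, Lemma~\ref{lem:step} and induction give
\[
\E[F(x^j)]\ge\Big(j\lambda h_j-\frac{12jn^3}{M^2}\Big)f(OPT).
\]
For $j=M$, the coefficient is $\beta h_M/2-12n^3/M$. The function
\[
\ln(\beta h_M)=\ln\beta+\sum_{j=0}^{M-1}\ln\Big(1-\frac{\beta}{2M-j}\Big)
\]
is concave in $\beta\in[1,2]$, so its minimum is at an endpoint. At both endpoints the product $h_M$ telescopes. We get $\beta h_M=1/2$ for $\beta=1$, and $\beta h_M=(M-1)/(2M-1)$ for $\beta=2$. Hence $\beta h_M/2\ge1/4-1/(4M)$, and
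\[
\E[F(x^M)]\ge\Big(\frac14-\frac{13n^3}{M}\Big)f(OPT)\ge\Big(\frac14-\varepsilon\Big)f(OPT).
\]
By Lemma~\ref{lem:comp}, rounding loses nothing in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
We use the following result of \citet[Theorem 1.8 of the arXiv version]{von}.

\begin{quote}
Let $f$ be a non-negative submodular function on a finite set $X$, and let $\mathcal F\subseteq2^X$. Let $\mathcal G$ be a group of permutations of $X$ that leave $f$ invariant, and let $\bar x$ denote the average of a vector $x$ over $\mathcal G$. Suppose that whether $S\in\mathcal F$ depends only on $\overline{\one_S}$. Let $P$ be the convex hull of $\{\one_S:S\in\mathcal F\}$, and let $\Gamma=\max_{x\in P}F(\bar x)/\max_{x\in P}F(x)$. The $N$-th \emph{refinement} of $\mathcal F$ consists of the sets $\tilde S\subseteq[N]\times X$ such that the vector $(|\tilde S\cap([N]\times\{e\})|/N)_{e\in X}$ lies in $P$. Then, for every $\eta>0$, any randomized algorithm with ratio $(1+\eta)\Gamma$ for non-negative submodular maximization over refinements of $\mathcal F$ needs exponentially many value queries.
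\end{quote}

\begin{proof}
First let $\alpha=0$. Fix $r\ge2$. Let $B=\{b_1,\dots,b_r\}$, and let $A$ be the disjoint union of sets $A_1,\dots,A_r$ of size $r-1$. On $X=A\cup B$, define
\[
f(S)=\frac1{r-1}\sum_{j=1}^r|S\cap A_j|\cdot\one[b_j\notin S],\qquad\mathcal F=\{S:|S\cap A|=|S\cap B|\}.
\]
This is a directed cut function, so it is non-negative and submodular. Let $\mathcal G$ be generated by the permutations of the pairs $(A_j,b_j)$ and the permutations within each $A_j$. It preserves $f$, and its orbits are $A$ and $B$. Hence $\overline{\one_S}$ determines whether $S\in\mathcal F$.

A vertex of the polytope $\{x\in[0,1]^X:x(A)=x(B)\}$ has at most one fractional coordinate, and the equation then rules out that one too. So this polytope equals $P$. The $N$-th refinement is therefore exactly group equality with $\alpha=0$ for the groups $[N]\times A$ and $[N]\times B$, and it has $k_{\min}=Nr$.

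The set $A_1\cup(B\setminus\{b_1\})$ is feasible and has value $1$. For $x\in P$, the vector $\bar x$ equals some $t\in[0,1]$ on $B$ and $t/(r-1)$ on $A$. Thus
\[
F(\bar x)=\frac{r}{r-1}\,t(1-t)\le\frac{r}{4(r-1)}.
\]
For large $r$ we get $\Gamma<1/4+\varepsilon/2$, so the ratio $1/4+\varepsilon/2$ needs exponentially many queries. Refinements with $N$ below any fixed bound can be solved exactly with a bounded number of queries. The hardness therefore persists when $k_{\min}$ must exceed any given constant.

Now let $\alpha\ge1$, and suppose an algorithm achieves $1/4+\varepsilon$ for this $\alpha$. Run it on one of the above instances with $k=k_{\min}\ge\max\{K,2\alpha\}$. Relaxing the constraint does not lower the optimum. Let $S$ be the output, and let $s$ be the smaller of its two group counts. We equalize the counts as follows.
\begin{itemize}
\item If $s\ge k/2$, delete a uniformly random set of the required size from the selected items of the group with the larger count.
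\item If $s<k/2$, add a uniformly random set of the required size in the group with the smaller count. That group has more than $k/2\ge\alpha$ unselected items.
\end{itemize}
In both cases, each item is changed with probability at most $2\alpha/k$. Apply Lemma~\ref{lem:sample} to the submodular function $R\mapsto f(S\setminus R)$ or $R\mapsto f(S\cup R)$. We obtain the ratio $(1/4+\varepsilon)(1-2\alpha/k)$ for $\alpha=0$ with no further queries. For large $k$ this exceeds $1/4+\varepsilon/2$, so the algorithm needs exponentially many queries.

Finally, \textbf{P.0} is the special case of \textbf{P.1} with a single state. There, each query to $\Delta$ can be answered with two value queries.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:feas}}
\begin{proof}
Before round $t$, group $V_i$ has $s_i\le td\le t\kappa/(2T)$ selected items. With $q=2T-t$, this gives
\begin{equation}\label{eq:room}
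k_i-s_i\ge\kappa-s_i\ge\frac{\kappa q}{2T}\ge dq.
\end{equation}
So every group has enough items for $d$ disjoint blocks.

Within a round, the numbers of draws from any two groups differ by at most one. After the first phase, every count therefore lies between $L-T$ and $L$, where $L\le Td\le\kappa/2$. Hence the second phase can be carried out, and it ends with a set of level $L$.

That phase takes at most $T$ of the at least $\kappa/2$ unselected items of each group. Condition on the history of the first phase, with final observation $\psi$. The added set $R$ is then independent of $\Phi$ and contains each item with probability at most $2T/\kappa$. Lemmas~\ref{lem:sample} and~\ref{lem:g} give $\E[g_\psi(R)]\ge(1-2T/\kappa)g_\psi(\emptyset)$. Averaging over the history completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
We use two facts.

First, given the private randomness of a policy and its history with observation $\psi$, the law of $\Phi$ is the prior conditioned on $\Phi\succeq\psi$. Hence the expected change in utility between two stages of a policy equals the expected sum of the marginals $\Delta(e\mid\psi)$ of the items selected in between, each taken at the time of its selection. This also applies to a policy that runs two policies in turn. In such a run, the second policy is shown only the states it asks for, and an item already selected is not selected again.

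Second, suppose a number $\xi(e)$ is attached to each item $e$ of a block, and that it is determined by $\Phi$ and the random choices made before the draw from that block. The same information determines whether the draw takes place and what its block is. The uniform choice within the block is independent of this information. Summing over the draws gives
\begin{equation}\label{eq:coin}
\E\Big[\sum_{e\in S'\setminus S}\xi(e)\Big]=\frac1q\E\Big[\sum_{e\in C}\xi(e)\Big],\qquad
\E\Big[\sum_{e\in C\setminus S'}\xi(e)\Big]=\Big(1-\frac1q\Big)\E\Big[\sum_{e\in C}\xi(e)\Big].
\end{equation}
Since $S^*$ is a function of $\Phi$, the numbers $\xi(e)$ may depend on $S^*$.

Equation \eqref{eq:gain} follows from the two facts with $\xi=\delta$.

For \eqref{eq:opt}, run $\pi^*$ after the round. Each item $e\in S^*\setminus S'$ is selected at an observation that contains $\psi_e$, so its marginal is at most $\delta(e)$. Hence $H'-G'\le\E[\sum_{e\in S^*\setminus S'}\delta(e)]$. Now apply \eqref{eq:coin} with $\xi(e)=\delta(e)\one[e\in S^*]$ to the items in $C$. The items outside $S\cup C$ are not in $S'$ and have weight one, so \eqref{eq:opt} follows.

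For \eqref{eq:neg}, select after the round all items $e\notin S'$ with $\delta(e)<0$. The scores are known by then, so this is a policy. Its expected utility is non-negative and at most $G'-\E[\sum_{e\notin S'}\delta(e)^-]$. Apply \eqref{eq:coin} with $\xi(e)=\delta(e)^-$ in the same way.

For \eqref{eq:decay}, run $\pi^*$ first, and let $\psi^*$ be its final observation. Then run the given policy until the end of the round. For $e\in C$, let $\xi(e)=\Delta(e\mid\psi_e\cup\psi^*)$ if $e\notin S^*$, and $\xi(e)=0$ otherwise. The two facts give $H'-H=\frac1q\E[\sum_{e\in C}\xi(e)]$. Now continue by selecting all items of $C\setminus(S'\cup S^*)$. Each of them has marginal at most $\xi(e)$, and the final utility is non-negative. Therefore
\[
0\le H'+\E\Big[\sum_{e\in C\setminus S'}\xi(e)\Big]=H'+(q-1)(H'-H),
\]
which is \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}
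\begin{proof}
For each group, list the items of $V_i\setminus S$ as follows. First come its blocks in the order of their draws, and then the remaining items. Sort each of these parts by non-increasing score.

The whole list is then sorted. Indeed, an item listed after a block $B$ was eligible when $B$ was chosen. Its marginal at that time was at most every score in $B$, and its own score is a marginal at a later time, which is no larger.

By \eqref{eq:room}, each list has at least $dq$ items. For $a\in[d]$, let $Y_a$ be the total score in positions $(a-1)q+1,\dots,aq$ of all the lists. Then $Y_1\ge\dots\ge Y_d$. Among the vectors $v$ in the statement, $\sum_ev_e\delta(e)$ is largest when $v$ equals $1/q$ on the first $jq$ positions of each list. Thus
\[
\sum_{e\notin S}v_e\delta(e)\le\frac1q(Y_1+\dots+Y_j)\le\frac1q\sum_{a=1}^dY_a^+.
\]

It remains to show that $\sum_{e\in C}\delta(e)\ge\sum_aY_a^+$. The balance is never negative. If layer $a$ is completed, its final balance is $Y_a$, so $Y_a\ge0$. This settles the case where all $d$ layers are completed.

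Otherwise, the round ends in some layer $J$, with balance $b\ge0$ and largest candidate sum $y<-b$. At that moment, all candidate sums are at most $y<0$. The scores of items outside $C$ are their marginals at that moment, so each unserved group contributes its candidate sum to $Y_J$. The served groups contribute $b$ in total. Hence $Y_J\le b+y<0$, and $Y_a<0$ for all $a\ge J$. It follows that
\[
\sum_{e\in C}\delta(e)=Y_1+\dots+Y_{J-1}+b\ge\sum_{a=1}^dY_a^+.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}
\begin{proof}
Note that $0<\mu\le1/q$. Fix the realization and the run of the policy. Let $z\le\kappa$ be the level of $S^*$, and let $j=\lceil\mu z\rceil$. Since $\mu z\le\kappa/(2T)-1<d$, we have $0\le j\le d$.

For $e\in V_i\setminus S$, set $v_e=\mu\one[e\in S^*]+u_i$. We claim that some $u_i\in[0,1/q-\mu]$ gives $v(V_i\setminus S)=j$. At $u_i=0$, this sum is at most $\mu z\le j$. At $u_i=1/q-\mu$, with $s_i=|S\cap V_i|$, it is at least
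\[
\mu(z-s_i)+\Big(\frac1q-\mu\Big)(\kappa-s_i)=\mu z+\frac{\kappa-s_i}{q}-\mu\kappa\ge\mu z+1\ge j,
\]
where we used \eqref{eq:room}. This proves the claim, so Lemma~\ref{lem:layer} applies to $v$.

Let $U=1/(q-1)-\mu>0$. We next check that every $e\notin S$ satisfies
\begin{equation}\label{eq:item}
v_e\delta(e)\ge\mu\one[e\in S^*]\,\omega(e)\delta(e)-U\omega(e)\delta(e)^-.
\end{equation}
If $\delta(e)\ge0$, this holds because $u_i\ge0$ and $\omega(e)\le1$. If $\delta(e)<0$, we need $v_e\le\omega(e)(\mu\one[e\in S^*]+U)$. Recall that $\omega(e)\ge1-1/q$. For $e\in S^*$, the right side is at least $1/q\ge v_e$. For $e\notin S^*$, it is at least $(1-1/q)U\ge1/q-\mu\ge v_e$.

Sum \eqref{eq:item} over $e\notin S$, apply Lemma~\ref{lem:layer}, and take expectations. By \eqref{eq:gain}, \eqref{eq:opt} and \eqref{eq:neg},
\[
G_{t+1}-G_t\ge\mu(H_{t+1}-G_{t+1})-UG_{t+1}=\mu H_{t+1}-\frac{G_{t+1}}{q-1}.\qedhere
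\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}
\begin{proof}
We have $H_0=f_{avg}(\pi^*)$. For $q=2T-t$, the factors in \eqref{eq:decay} telescope to $H_{t+1}\ge\frac{q-1}{2T}H_0$. Dividing the inequality of Lemma~\ref{lem:rec} by $q$ gives
\[
\frac{G_{t+1}}{2T-t-1}\ge\frac{G_t}{2T-t}+\frac{\mu}{2T}\Big(1-\frac1{2T-t}\Big)H_0.
\]
Sum over $t=0,\dots,T-1$, and use $G_0\ge0$ and $\sum_{q=T+1}^{2T}1/q\le\ln2$. This yields
\[
G_T\ge\frac\mu2(T-\ln2)H_0=\frac14\Big(1-\frac{2T}\kappa\Big)\Big(1-\frac{\ln2}T\Big)H_0.
\]
By Lemma~\ref{lem:feas},
\[
f_{avg}(\pi^f)\ge\frac14\Big(1-\frac{2T}\kappa\Big)^2\Big(1-\frac{\ln2}T\Big)H_0\ge\frac14\Big(1-\frac{4T}\kappa-\frac{\ln2}T\Big)H_0.
\]
Write $T=\tau\sqrt\kappa$. Since $\kappa\ge4$, we have $\tau\in[1/4,1/2]$. The convex function $4\tau+(\ln2)/\tau$ is less than $4$ at both ends of this interval. Hence $4T/\kappa+(\ln2)/T\le4/\sqrt\kappa$, and the theorem follows.
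\end{proof}

\subsection{Proof of Lemma~\ref{lem:group}}
\begin{proof}
Let $n_i=|V_i\setminus S|\ge q$. Let $P_i$ and $L_i$ be the averages of $\delta(e)^+$ and of $\delta(e)^-$ over the block $B$, so that $\gamma_i=P_i-L_i$.

By the choice of $B$ and adaptive submodularity, each of the other $n_i-q$ items of $V_i\setminus S$ has score at most $\min_{e\in B}\delta(e)$. Its score thus has positive part at most $P_i$ and negative part at least $L_i$. Therefore
\[
N_i\ge(q-1)L_i+(n_i-q)L_i=(n_i-1)L_i,\qquad
X_i\le\sum_{e\in V_i\setminus S}\omega(e)\delta(e)^+\le(n_i-1)P_i.
\]

Next let $\theta=\min_{e\in B}\delta(e)^+\le P_i$. Every $e\in V_i\setminus S$ satisfies
\[
\omega(e)\delta(e)\le\theta+\one[e\in B]\,(1-1/q)\,(\delta(e)^+-\theta),
\]
and both terms on the right are non-negative. Since $|S^*\cap V_i|\le\kappa$ and $q-1\le\kappa$, we get
\[
X_i\le\kappa\theta+(q-1)(P_i-\theta)\le\kappa P_i.
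\]
Together these bounds give $X_i\le a_iP_i=a_i\gamma_i+a_iL_i\le a_i\gamma_i+N_i$. They also give $X_i\le\kappa\gamma_i+\kappa L_i\le\kappa\gamma_i+\kappa N_i/(q-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
\begin{proof}
If $f_{avg}(\pi^*)=0$, there is nothing to prove, so we scale $f$ to make $f_{avg}(\pi^*)=1$. Here $G_t$ and $H_t$ refer to the rounds of $\pi^s$, with $G_0$ and $H_0$ taken at the start of the first round. The groups that a round does not visit have no unselected items. So, summing over the visited groups, Lemma~\ref{lem:round} gives for round $t$
\begin{equation}\label{eq:sums}
\E\Big[\sum_i\gamma_i\Big]=G_{t+1}-G_t,\qquad
\E\Big[\sum_iX_i\Big]\ge H_{t+1}-G_{t+1},\qquad
\E\Big[\sum_iN_i\Big]\le G_{t+1}.
\end{equation}

\emph{Case $\kappa=1$.} The first action of the deterministic policy $\pi^*$ does not depend on $\Phi$. Hence $S^*$ is either always empty or always of level one. If it is always empty, the first branch of $\pi^s$ already earns $1/7$.

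Otherwise, consider the second branch. The set $S^*$ contains all groups of size one, so $H_0=1$, and $H_1\ge1/2$ by \eqref{eq:decay}. Every visited group has $a_i=1$. Lemma~\ref{lem:group} and \eqref{eq:sums} give $H_1-G_1\le(G_1-G_0)+G_1$. Thus $G_1\ge1/6$, and $f_{avg}(\pi^s)\ge\frac67\cdot\frac16=\frac17$.

\emph{Case $\kappa\in\{2,3\}$.} There is one round, with $q=\kappa$. Groups of size $\kappa$ have $a_i=\kappa-1$, and all other groups have $a_i=\kappa$. The groups of size $\kappa$ are visited first. Let $\hat G\ge0$ be the expected utility after their draws. These draws form a round by themselves, so by \eqref{eq:gain} their terms $\gamma_i$ have expected sum $\hat G-G_0$. Hence
\[
\E\Big[\sum_ia_i\gamma_i\Big]=\kappa(G_1-G_0)-(\hat G-G_0)\le\kappa G_1.
\]
Lemma~\ref{lem:group} and \eqref{eq:sums} now give $H_1\le(\kappa+2)G_1$. Since $H_1\ge1-1/\kappa$, we obtain $G_1\ge1/8$ for $\kappa=2$, and $G_1\ge2/15>1/8$ for $\kappa=3$.

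\emph{Case $\kappa\ge4$.} Let $r=\lfloor\kappa/2\rfloor$. In round $t<r$ we have $q=\kappa-t\ge3$, and \eqref{eq:decay} telescopes to $H_{t+1}\ge(q-1)/\kappa$. The second bound of Lemma~\ref{lem:group} and \eqref{eq:sums} give
\[
\Big(\kappa+1+\frac{\kappa}{q-1}\Big)G_{t+1}\ge\kappa G_t+\frac{q-1}{\kappa}.
\]
In terms of $y_t=\kappa G_t/(\kappa-t)$, this reads $(\kappa q+q-1)y_{t+1}\ge\kappa qy_t+q-1$. Equivalently,
\[
1-y_{t+1}\le\frac{1-y_t}{1+b_t},\qquad\text{where }b_t=\frac{q-1}{\kappa q}\ge\frac2{3\kappa}.
\]
Let $x=r/\kappa\in[2/5,1/2]$. Since $y_0\ge0$ and $\prod_t(1+b_t)\ge1+2x/3$, we get $y_r\ge2x/(3+2x)$. Therefore
\[
G_r=(1-x)y_r\ge\frac{2x(1-x)}{3+2x}=\frac18+\frac{(8x-3)(1-2x)}{8(3+2x)}\ge\frac18.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:card}}
\begin{proof}
Let $OPT$ be an optimal solution of \textbf{P.2}.

Suppose first that $\alpha=0$. A guess $z$ produces a set of level $\lceil z/2\rceil\le z\le c/m$, which is feasible. If $OPT=\emptyset$, the output is optimal. Otherwise, the level of $OPT$ is among the guesses, and all sets of level one are feasible. The proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:na} then apply unchanged.

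Now let $\alpha\ge1$. We have $M\lambda=1/2$. For any guess that is not discarded, summing \eqref{eq:window} over the steps gives
\[
z/2\le x^M(V_i)\le(z+\alpha)/2\quad\text{for all }i,\qquad x^M(V)\le c/2.
\]
After the pipage steps within groups, each group has at most one fractional coordinate. Its final count is therefore the floor or the ceiling of $x^M(V_i)$. Two counts differ by at most
\[
\lceil(z+\alpha)/2\rceil-\lfloor z/2\rfloor\le\lfloor\alpha/2\rfloor+1\le\alpha.
\]
Pipage steps preserve the total sum, so the final size is at most $\lceil c/2\rceil\le c$. The output is thus feasible. Rounding does not decrease the expectation of $F$, by convexity for the pipage steps and by multilinearity for the last coordinate.

For the correct guess, define $w^*_e=\lambda/(1-x^j_e)$ for $e\in OPT$, and $w^*_e=0$ otherwise. This vector satisfies \eqref{eq:window}. Every item has $1-x^j_e\ge h_j=(2M-j)/(2M)$, so $\lambda\le w^*_e\le p_j$ on $OPT$. Hence the guess is never discarded, and $w^*=\lambda\one_{OPT}+u$ with $u\in[0,p_j-\lambda]^V$. Moreover, the empty set and all singletons are feasible, so $f(S)\le nf(OPT)$ for every set $S$.

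The proof of Lemma~\ref{lem:step} uses only the existence of such a vector $w^*$, the bound $x^j_e\le1-h_j$ outside $OPT$, and the bound $2nf(OPT)$ on the values of $f$. Its conclusion therefore holds here too. The calculation in the proof of Theorem~\ref{thm:na}, with $\beta=1$, gives the ratio $1/4-\varepsilon$.
\end{proof}

\end{document}
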